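\documentclass{article}
\usepackage[a4paper, total={7in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Projected Normal Models Are Identifiable on Every\\ Non-Convex Closed Hypersurface}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nondegenerate Gaussian vector in $\R^d$, $d\ge2$, is observed only through its nearest point on a known closed $C^2$ hypersurface $M$. We prove that two different Gaussians give the same observed law exactly when their covariances are strictly ordered and the signed distance to $M$ is a Kantorovich potential for Monge's transport problem between them. This forces $M$ to be convex. On every non-convex $M$, therefore, the mean and the full covariance are identifiable. On every $M$, fixing the trace of the covariance makes them identifiable. Conversely, each pair of Gaussians with strictly ordered covariances has equal projections on a parallel family of convex hypersurfaces, of class $C^{1,1}$ in general and $C^2$ in the plane. The Fisher information is nonsingular at every parameter if $M$ is not convex, and at almost every parameter unless $M$ is a round sphere.
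\end{abstract}

\section{INTRODUCTION}

A projected normal model describes data on a submanifold as the nearest-point projection of an ambient Gaussian vector. On a sphere the model cannot be identifiable, because dilations about the center do not change the projection. \citet{BP26} observed that curved tori behave differently: there the projected law determines both the mean and the variance of an isotropic Gaussian. This raises a general question. Which shapes lose information about the ambient Gaussian, and what do they lose? We answer it for closed $C^2$ hypersurfaces, with no restriction on the mean or the covariance.

\paragraph{RELATED WORK.}
The scale ambiguity on circles and spheres is usually removed by a constraint on the covariance \citep{WG13,HBW17}. \citet{FPV24} formulate the model on compact submanifolds and recover the scale-invariant parameters of an isotropic Gaussian projected to $\mathbb S^2$. On the recursively curved torus, \citet{BP26} prove isotropic identifiability from sign events of the angular coordinates. Their central limit theorem assumes a nonsingular Fisher information, and they leave identifiability for richer covariances open.

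The fibers of a nearest-point projection are convex, so the model is also an instance of coarse observation. For identity covariance, \citet{KMZZZ26} show that a convex partition identifies the mean unless almost all of its cells are slabs in a common direction.

We use two ideas from optimal transport. The first is that mass balances along the transport rays of Monge's problem \citep{EG99,CFM02,Kla17}. The second is that entropic regularization and Pr\'ekopa's theorem give convexity properties of potentials. It was introduced for the quadratic cost by \citet{FGP20}; see also \citet{GS25}.

\paragraph{Gap and positioning.}
These identifiability results fix the manifold or the covariance. When both are general, the log-likelihood ratio of two Gaussians is an arbitrary quadratic polynomial, and the normal fibers have no explicit description. The main difficulty is a polynomial with indefinite Hessian. We exclude it by a saddle-point argument that produces a whole fiber on one side of the quadric.

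There are three contributions. \textit{First}, we characterize all pairs of Gaussians with equal projections and show that they occur only on convex hypersurfaces. \textit{Second}, we construct such hypersurfaces for every pair with strictly ordered covariances. Most of them are not spheres, so the ambiguity need not come from a symmetry. \textit{Third}, we prove the corresponding results for the Fisher information. They give likelihood theory for a full covariance on every non-convex closed hypersurface.

\section{CLOSED HYPERSURFACES AND NORMAL FIBERS}

Throughout, $d\ge2$. A \textit{closed hypersurface} $M\subset\R^d$ is compact, connected, embedded and without boundary. It is of class $C^2$ unless we say otherwise. It bounds a bounded open set $\Omega$, and we call $M$ \textit{convex} if $\Omega$ is convex. Let $\nu$ be the outward unit normal, let $L_m=\mathrm d\nu_m$ be the shape operator, and let $u$ be the signed distance to $M$, negative in $\Omega$. The function $u$ is $1$-Lipschitz. Almost every $z\in\R^d$ has a unique nearest point on $M$, namely
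\begin{equation}
\pr(z)=z-u(z)\nabla u(z).
\label{eq:pr}
\end{equation}
The \textit{fiber} over $m\in M$ is the set of points that have $m$ as a nearest point:
\[
F_m=\{m+t\nu(m):t\in I_m\},\qquad I_m=\{t\in\R:u(m+t\nu(m))=t\}.
\]
The set $I_m$ is a closed interval, bounded below, with $0$ in its interior. We write $-r(m)$ for its left endpoint and call $o(m)=m-r(m)\nu(m)$ the \textit{foot} of the fiber. The following facts are standard.

\begin{proposition}
\label{prop:geometry}
For $t$ in the interior of $I_m$, the operator $I+tL_m$ is positive definite. If $m_j\to m$, then $\mathbf 1_{I_{m_j}}(t)\to\mathbf 1_{I_m}(t)$ for every $t$ that is not an endpoint of $I_m$. With $J(m,t)=\det(I+tL_m)$, every integrable $f$ satisfies
\begin{equation}
\int_{\R^d}f(z)\dd z=\int_M\int_{I_m}f(m+t\nu(m))\,J(m,t)\dd t\dd m .
\label{eq:area}
\end{equation}
\end{proposition}

A short proof is in Appendix~\ref{app:geometry}.

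\section{IDENTIFIABILITY OF THE PROJECTED GAUSSIAN}

Write $\vartheta=(\mu,\Sigma)$ with $\mu\in\R^d$ and $\Sigma\succ0$, and let $\phi_\vartheta$ be the density of $Z\sim\N_d(\mu,\Sigma)$. By Proposition~\ref{prop:geometry}, $\pr(Z)$ has the positive continuous density
\begin{equation}
p_\vartheta(m)=\int_{I_m}\phi_\vartheta(m+t\nu(m))\,J(m,t)\dd t
\label{eq:density}
\end{equation}
with respect to surface measure. We write $\Sigma\prec\Sigma'$ when $\Sigma'-\Sigma$ is positive definite.

A \textit{Kantorovich potential} for a pair $(Z,Z')$ is a $1$-Lipschitz function $U$ that maximizes $\E U(Z')-\E U(Z)$. By Kantorovich--Rubinstein duality \citep[Theorem~5.10]{Vil09}, the maximum equals the minimum of $\E|Z'-Z|$ over all couplings. A $1$-Lipschitz function $U$ and a coupling are both optimal if and only if
\begin{equation}
U(Z')-U(Z)=|Z'-Z|\quad\text{almost surely}.
\label{eq:KR}
\end{equation}

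\subsection{Gaussians with the same projection}

\begin{theorem}
\label{thm:main}
Let $M\subset\R^d$ be a closed $C^2$ hypersurface. Let $Z\sim\N_d(\mu,\Sigma)$ and $Z'\sim\N_d(\mu',\Sigma')$ be nondegenerate with different laws, labeled so that $\tr\Sigma\le\tr\Sigma'$. The following are equivalent.
\begin{enumerate}
\item $\pr(Z)$ and $\pr(Z')$ have the same law.
\item $\Sigma\prec\Sigma'$, and the signed distance to $M$ is a Kantorovich potential for $(Z,Z')$.
\end{enumerate}
If they hold, then $M$ is convex.
\end{theorem}

Equality of the projected laws makes the log-likelihood ratio average to zero on every fiber. We show that this is possible only if its Hessian is definite. It then changes sign exactly once on each fiber, always in the same direction, so the fibers are optimal transport rays. Finally, potentials between Gaussians with strictly ordered covariances are convex. See Appendices~\ref{app:balanced}--\ref{app:main} for the proof. The next statement follows immediately.

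\begin{corollary}
\label{cor:ident}
Let $M$ be a closed $C^2$ hypersurface.
\begin{enumerate}
\item If $M$ is not convex, then $\vartheta\mapsto p_\vartheta$ is injective on the set of all nondegenerate Gaussians. This applies whenever $M$ is not homeomorphic to a sphere.
\item For every $M$, the projected law together with any one of the numbers $\tr\Sigma$, $\det\Sigma$, $\Sigma_{11}$ determines $(\mu,\Sigma)$.
\end{enumerate}
\end{corollary}

\begin{remark}
The projection of \citet{BP26} onto the recursively curved $n$-torus is the nearest-point projection. Indeed, their fiber coordinate $T$ is $1$-Lipschitz and equals $R_1$ on the torus, and their map moves a point by $|T-R_1|$. For $n\ge2$, Corollary~\ref{cor:ident} therefore identifies $(\mu,\Sigma)$ in their model for every covariance.
\end{remark}

\subsection{The exceptional hypersurfaces}

The condition in Theorem~\ref{thm:main} can be realized for every strictly ordered pair.

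\begin{theorem}
\label{thm:exist}
Let $Z\sim\N_d(\mu,\Sigma)$ and $Z'\sim\N_d(\mu',\Sigma')$ with $0\prec\Sigma\prec\Sigma'$. The Kantorovich potential $U$ for $(Z,Z')$ is convex and unique up to an additive constant. For all sufficiently large $c$, the level set $M_c=\{U=c\}$ is a convex closed hypersurface of class $C^{1,1}$, its signed distance is $U-c$, and the projections of $Z$ and $Z'$ onto $M_c$ have the same law. If $d=2$, then $M_c$ is of class $C^2$. It is a round sphere only if $Z'$ has the law of a dilation of $Z$ about some point.
\end{theorem}

Thus a pair with $\Sigma\prec\Sigma'$ and non-proportional covariances is indistinguishable on a family of parallel convex hypersurfaces that are not spheres. By Theorem~\ref{thm:main}, a closed $C^2$ hypersurface on which this pair is indistinguishable must be a level set of the same function $U$. The proof is in Appendix~\ref{app:exist}.

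\section{STATISTICAL INFERENCE}

\subsection{Fisher information}

Let $\mathcal I(\vartheta)$ be the Fisher information of \eqref{eq:density} for all $d(d+3)/2$ parameters.

\begin{theorem}
\label{thm:fisher}
Let $M$ be a closed $C^2$ hypersurface.
\begin{enumerate}
\item Every nonzero vector $(\dot\mu,\dot\Sigma)$ in the kernel of $\mathcal I(\vartheta)$ has $\dot\Sigma$ positive or negative definite. In particular, the kernel has dimension at most one.
\item If $M$ is not convex, then $\mathcal I(\vartheta)$ is positive definite for every $\vartheta$.
\item If $M$ is not a round sphere, then $\mathcal I(\vartheta)$ is positive definite outside the zero set of a nonzero real-analytic function of $\vartheta$, and so for almost every $\vartheta$.
\end{enumerate}
\end{theorem}

On a round sphere, dilations make $\mathcal I(\vartheta)$ singular for every $\vartheta$. Part~3 says that this property characterizes the sphere.

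\subsection{Maximum likelihood}

\begin{corollary}
\label{cor:mle}
Let $M$ be a non-convex closed $C^2$ hypersurface, and let $\Xi$ be a compact set of nondegenerate parameters with $\vartheta_0$ in its interior. Let $\widehat\vartheta_N$ maximize over $\Xi$ the likelihood of $N$ independent observations from $p_{\vartheta_0}$. Then $\widehat\vartheta_N\to\vartheta_0$ almost surely, and
\[
\sqrt N\,(\widehat\vartheta_N-\vartheta_0)\xrightarrow{\ \mathrm d\ }\N\big(0,\mathcal I(\vartheta_0)^{-1}\big).
\]
\end{corollary}

Both results are proved in Appendix~\ref{app:fisher}.

\section{DISCUSSION AND CONCLUSION}

The identifiability found on the curved torus does not depend on its recursive structure. Any failure of convexity is enough. On a convex closed hypersurface a single scale constraint is always enough, and the pairs that cannot be told apart are described by Monge's problem.

The results have some limits. Theorem~\ref{thm:main} assumes $C^2$ regularity, while for $d\ge3$ we prove only that the hypersurfaces of Theorem~\ref{thm:exist} are $C^{1,1}$. On a convex hypersurface other than a sphere, Theorem~\ref{thm:fisher} gives local identifiability at almost every parameter, and we do not prove a global version. We give no quantitative lower bound on the information. Finally, codimension one matters: the product of $n$ circles in $\R^{2n}$ has $n$ independent scale ambiguities.

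\appendix

\section{Theory and proofs}

\subsection{Proof of Proposition~\ref{prop:geometry}}
\label{app:geometry}

For $t\in I_m$, the second-order condition for a nearest point gives $I+tL_m\succeq0$. The eigenvalues are affine in $t$ and equal to $1$ at $t=0$, so they are positive in the interior of $I_m$.

The set $\{(m,t):t\in I_m\}$ is closed, which gives the convergence for $t\notin I_m$. Now let $t$ be interior to $I_m$. Then $m$ is the only nearest point to $m+t\nu(m)$, and the $C^1$ map $(m,t)\mapsto m+t\nu(m)$ is locally injective there. The nearest points to $m_j+t\nu(m_j)$ tend to $m$, so local injectivity gives $t\in I_{m_j}$ for large $j$.

This map has Jacobian $J$, and almost every point of $\R^d$ lies on exactly one fiber. The area formula gives \eqref{eq:area}. \qed

\subsection{Balanced polynomials}
\label{app:balanced}

Let $Q(z)=z^\top Az+\ell\cdot z+c$, with $A$ symmetric. We call $Q$ \textit{balanced} if there is a continuous weight $W$, with $0<W(z)\le Ce^{-\delta|z|^2}$ for some $C,\delta>0$, such that
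\begin{equation}
\int_{I_m}(QW)(m+t\nu(m))\,J(m,t)\dd t=0\qquad\text{for every }m\in M.
\label{eq:balance}
\end{equation}
On each fiber, a balanced polynomial either vanishes identically or takes both signs. The following proposition is the main step of the paper.

\begin{proposition}
\label{prop:key}
If $Q\not\equiv0$ is balanced, then $A$ is positive or negative definite. If $A\succ0$, then $Q$ changes sign exactly once on each fiber, from negative to positive in the direction $\nu$.
\end{proposition}

We first examine fibers on which $Q$ vanishes. Call $m\in M$ a \textit{supporting point} if it maximizes $z\cdot\nu(m)$ over $\overline\Omega$. Then $L_m\succeq0$. Every unit vector is the normal at some supporting point.

\begin{lemma}
\label{lem:ruling}
Let $Q$ be balanced and vanish on $F_m$, where $m$ is a supporting point. There are a point $\bar z$ in the relative interior of $F_m$ and a matrix $K\succeq0$ such that $\nabla Q(\bar z)=-KA\nu(m)$.
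\end{lemma}

\begin{proof}
Write $\nu=\nu(m)$, $L=L_m$ and $q(t)=\nabla Q(m+t\nu)$. Since $Q$ vanishes on the line, $q(t)$ and $A\nu$ belong to the tangent space $\nu^\perp$. Take a curve $m_\eps$ in $M$ through $m$ with velocity $\xi$. As $\eps\to0$, the polynomial $t\mapsto\eps^{-1}Q(m_\eps+t\nu(m_\eps))$ converges coefficientwise to $q(t)\cdot(I+tL)\xi$. Divide \eqref{eq:balance} at $m_\eps$ by $\eps$, and use Proposition~\ref{prop:geometry} and dominated convergence. Since $\xi$ is arbitrary,
\[
\int_{I_m}(I+tL)\,q(t)\,W(m+t\nu)\,J(m,t)\dd t=0 .
\]
Let $\bar t$ and $\sigma^2$ be the mean and variance of the probability measure on $I_m$ proportional to $WJ\dd t$. The point $\bar t$ is interior to $I_m$. Since $q(t)=q(\bar t)+2(t-\bar t)A\nu$, the identity becomes
\[
(I+\bar tL)\,q(\bar t)+2\sigma^2LA\nu=0 .
\]
Take $\bar z=m+\bar t\nu$ and $K=2\sigma^2(I+\bar tL)^{-1}L$, extended by zero on $\R\nu$.
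\end{proof}

\begin{lemma}
\label{lem:foot}
Let $Q$ be convex, and suppose that on each fiber it vanishes identically or takes both signs. Then $Q(o(m))\le0$ for every $m$. This holds also when $M$ is only $C^{1,1}$.
\end{lemma}

\begin{proof}
Suppose that $Q(z_0)>0$ at $z_0=o(m)$, and put $e=\nabla Q(z_0)$. Since $Q$ is negative somewhere on $F_m$, convexity gives $e\cdot\nu(m)<0$. The ray from $m$ in direction $e$ therefore enters $\Omega$, and it meets $M$ again at a point $m'$. For $z\in F_{m'}$ we have $|z-m'|\le|z-m|$ and $|z_0-m|\le|z_0-m'|$. Squaring and adding gives $(z-z_0)\cdot(m'-m)\ge0$, that is, $e\cdot(z-z_0)\ge0$. By convexity $Q\ge Q(z_0)>0$ on $F_{m'}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key} for semidefinite $A$]
Replacing $Q$ by $-Q$ if necessary, assume $A\succeq0$. Suppose that $A\nu_0=0$ for a unit vector $\nu_0$, with its sign chosen so that $\ell\cdot\nu_0\le0$. Let $m$ be a supporting point with normal $\nu_0$. Then $Q$ is nonincreasing along $F_m$, and it is nonpositive at the foot by Lemma~\ref{lem:foot}. Hence it vanishes on $F_m$. Lemma~\ref{lem:ruling} gives a point with $Q(\bar z)=0$ and $\nabla Q(\bar z)=0$, so $Q\ge0$ on $\R^d$. But $\int QW=0$ by \eqref{eq:area} and \eqref{eq:balance}, which forces $Q\equiv0$.

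Thus $A\succ0$. On each fiber $Q$ is strictly convex, is nonpositive at the foot, and takes both signs. This gives the asserted sign pattern.
\end{proof}

\subsection{A saddle-point lemma}

The next lemma is an application of the retract principle of \citet{Waz47}. Let $D\subset\R^{d-1}$ be a closed ball centered at $0$, and put $Y=\overline\Omega\times[0,1]$. A vector $V=(V_\eta,V_m,V_\lambda)$ is \textit{admissible} at $(\eta,m,\lambda)\in D\times Y$ if
\[
V_\eta\cdot\eta>0\ \text{ when }\eta\in\partial D,\qquad
V_m\cdot\nu(m)<0\ \text{ when }m\in M,\qquad
V_\lambda>0\ \text{ when }\lambda=0,\qquad
V_\lambda<0\ \text{ when }\lambda=1.
\]
So $V$ points out of $D$ and into $Y$.

\begin{lemma}
\label{lem:saddle}
Let $\Phi$ be smooth near $D\times Y$. Suppose that there is a continuous map $\zeta:D\to Y$ with $\Phi(\eta,\zeta(\eta))\ge0$ for all $\eta$. Then there is a point of $D\times Y$ at which $\Phi\ge0$ and $\mathrm d\Phi(V)\le0$ for every admissible $V$.
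\end{lemma}

\begin{proof}
Suppose not. Admissibility and the inequality $\mathrm d\Phi(V)>0$ are convex conditions on $V$, and they persist at nearby points. A partition of unity gives a smooth compactly supported vector field $V$ that is admissible on $D\times Y$ and satisfies $\mathrm d\Phi(V)\ge\delta>0$ on the compact set $(D\times Y)\cap\{\Phi\ge0\}$.

Follow its flow from $(\eta,\zeta(\eta))$. While the first component stays in $D$, the other components stay in $Y$, and $\Phi$ increases at rate at least $\delta$. Since $\Phi$ is bounded on $D\times Y$, the first component reaches $\partial D$ in bounded time. It crosses $\partial D$ transversally, so the first hitting time is continuous in $\eta$. This time is zero for $\eta\in\partial D$. The hitting point defines a retraction of $D$ onto $\partial D$, which is impossible.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:key} for indefinite $A$}
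\label{app:indefinite}

Suppose that $Q$ is balanced and that $A$ has largest eigenvalue $a>0$ and smallest eigenvalue $-b<0$. We shall find a fiber on which $Q$ has a strict constant sign. After a rigid motion,
\[
Q(z)=ax^2-by^2+Q_0(w),\qquad z=(x,y,w)\in\R\times\R\times\R^{d-2},
\]
where $Q_0(w)+b|w|^2$ is convex. For $d=2$ the variable $w$ is absent. Put
\[
\gamma=\sqrt{a/b},\qquad s=(1+\gamma^2)^{-1/2},\qquad k=\gamma s,\qquad \nu_0=(s,k,0).
\]
Then $|\nu_0|=1$ and $\nu_0^\top A\nu_0=0$.

\paragraph{Step 1: an extreme fiber.}
Let $m_0$ maximize $\psi(z)=s|x|+k|y|$ over $\overline\Omega$, with maximum $h$. Reflecting coordinates, assume that $x,y\ge0$ at $m_0$. Then $m_0$ is a supporting point with normal $\nu_0$. The set $\overline\Omega$ lies in each of the four half-spaces $\pm sx\pm ky\le h$, so
\begin{equation}
u\ge\psi-h\quad\text{on }\R^d .
\label{eq:lower}
\end{equation}
On $F_{m_0}$ we have $u(z)=z\cdot\nu_0-h\le\psi(z)-h$. Hence equality holds in \eqref{eq:lower} on $F_{m_0}$, and $x,y\ge0$ there. At interior points of this fiber,
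\[
\nabla Q\cdot A\nu_0=2a^2sx+2b^2ky>0 .
\]
By Lemma~\ref{lem:ruling}, $Q$ cannot vanish identically on $F_{m_0}$. So it takes both signs.

Write $z_0=(x_0,y_0,w_0)=o(m_0)$ and $r_0=r(m_0)$. Along the fiber,
\[
Q(z_0+t\nu_0)=Q(z_0)+2t(asx_0-bky_0),\qquad t\ge0 .
\]
The two coefficients are therefore nonzero and of opposite signs. If necessary, replace $Q$ by $-Q$ and exchange $x$ with $y$; this preserves $\psi$ and $m_0$. We may then assume that
\begin{equation}
Q(z_0)>0,\qquad 0\le X_0:=\gamma x_0<y_0 .
\label{eq:start}
\end{equation}

\paragraph{Step 2: a rotationally symmetric minorant.}
The convex function $Q_0(w)+b|w|^2$ lies above its tangent plane at $w_0$. Hence $Q_0(w)\ge c'-b|w-w_*|^2$ for some $c'$ and $w_*$, with equality at $w_0$. Translate in $w$ so that $w_*=0$. Write $v=(y,w)$, $v_0=(y_0,w_0)$, and
\[
G(z)=\gamma^2x^2-|v|^2,\qquad g=-G(z_0)=|v_0|^2-X_0^2\ge(y_0-X_0)^2 .
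\]
Then $Q(z)\ge Q(z_0)+b\,(G(z)+g)$ everywhere. It suffices to find a fiber on which $G\ge-g$, since $Q$ is positive on such a fiber.

\paragraph{Step 3: a second fiber.}
For $\eta\in D=\{\eta\in\R^{d-1}:|\eta|\le k\}$, define the unit vector $n=n(\eta)=(n_1,\eta)$ by $n_1=\sqrt{1-|\eta|^2}\ge s$. Put
\[
z_\lambda=\big(x_0+(1-\lambda)\gamma^2x_0,\ \lambda v_0\big),\qquad
\Phi(\eta,m,\lambda)=(m-z_\lambda)\cdot n(\eta)-r_0 .
\]
Here $\lambda=1$ gives the foot $z_0$, and as $\lambda$ decreases, $z_\lambda$ moves in the direction $\nabla G(z_0)$ until it reaches the $x$-axis. Below, $z_0$ always denotes the foot. The closed ball of radius $r_0$ about $z_0$ lies in $\overline\Omega$. So Lemma~\ref{lem:saddle} applies with $\zeta(\eta)=(z_0+r_0n(\eta),1)$, on whose graph $\Phi=0$.

Let $(\eta,m,\lambda)$ be the resulting point, at which $\Phi\ge0$. We vary each of the three variables separately.
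\begin{itemize}
\item Since $\nabla_m\Phi=n\ne0$, we have $m\in M$ and $\nu(m)=n$.
\item The derivative $\beta:=\partial_\lambda\Phi=\gamma^2x_0n_1-v_0\cdot\eta$ satisfies $\beta\ge0$ if $\lambda>0$, and $\beta=0$ if $0<\lambda<1$.
\item The gradient $\nabla_\eta\Phi$ vanishes if $|\eta|<k$, and it is a nonpositive multiple of $\eta$ if $|\eta|=k$. Equivalently, $m-z_\lambda\in\alpha e_1+\R n$, where $e_1$ is the first coordinate vector, $\alpha\ge0$ and $\alpha(n_1-s)=0$.
\end{itemize}
Every point of $F_m$ therefore has the form $z=z_\lambda+\alpha e_1+tn$. In coordinates,
\[
x=x_1+tn_1,\qquad v=\lambda v_0+t\eta,\qquad\text{where}\quad x_1=x_0+(1-\lambda)\gamma^2x_0+\alpha\ge x_0 .
\]
Fix such a point $z\in F_m$. Since $\Phi\ge0$, we have $u(z)=(z-m)\cdot n\le t+\alpha s-r_0$. Since \eqref{eq:lower} is an equality at $z_0$, it also gives $u(z)\ge\psi(z)-\psi(z_0)-r_0$. Combining these bounds with $|x|\ge x$ and $s\gamma^2x_0=kX_0$ yields
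\begin{equation}
k|y|\le ky_0-(1-\lambda)kX_0+t\,(1-sn_1).
\label{eq:constraint}
\end{equation}

\paragraph{Step 4: the bound $G(z)\ge-g$ for $t\ge0$.}
We have
\[
G(z)=\big(\gamma^2x_1^2-\lambda^2|v_0|^2\big)+2t\big(\gamma^2x_1n_1-\lambda v_0\cdot\eta\big)+t^2\big(\gamma^2n_1^2-|\eta|^2\big).
\]
The first bracket is at least $-g$, the second is at least $\lambda\beta\ge0$, and the third is at least $\gamma^2s^2-k^2=0$.

\paragraph{Step 5: the bound $G(z)\ge-g$ for $t<0$.}
Suppose first that $\lambda=1$. Then \eqref{eq:constraint} gives $n\cdot\nu_0\ge1$, so $n=\nu_0$ and $\beta=k(X_0-y_0)$. This is negative by \eqref{eq:start}, a contradiction. Hence $\lambda<1$.

Put $\rho=|t||\eta|$. By Cauchy--Schwarz, $1-sn_1\ge k|\eta|$, so \eqref{eq:constraint} implies
\begin{equation}
|y|+\rho\le y_0-(1-\lambda)X_0 .
\label{eq:lens}
\end{equation}
If $\lambda=0$, then $|v|=\rho\le y_0-X_0\le\sqrt g$, and we are done. So let $0<\lambda<1$, in which case $\beta=0$. If $\eta=0$, this gives $X_0=0$, and $|v|\le|v_0|=\sqrt g$. Otherwise put $\omega=\eta/|\eta|$ and $\chi=\gamma n_1/|\eta|\ge1$. Then
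\[
v=\lambda v_0-\rho\omega,\qquad v_0\cdot\omega=\chi X_0,\qquad \gamma x\ge X_0-\chi\rho .
\]
The function $H(\sigma)=|v_0-\sigma\omega|^2=|v_0|^2-2\chi X_0\sigma+\sigma^2$ is nonincreasing on $[0,X_0]$. There are two cases.

\textit{Case $\rho<\lambda X_0$.} Take $\sigma=\min(\rho,X_0/\chi)$, so that $\sigma\le\rho/\lambda<X_0$ and $0\le X_0-\chi\sigma\le\gamma|x|$. Then
\[
|v|^2=\lambda^2H(\rho/\lambda)\le H(\sigma)\le g+(X_0-\chi\sigma)^2\le g+\gamma^2x^2 ,
\]
as required.

\textit{Case $\rho\ge\lambda X_0$.} Put $v_1=(y_1,w_1)=v_0-X_0\omega$. Then $|v_1|^2=H(X_0)\le g$ and $y_1\ge y_0-X_0>0$. Also $|v-\lambda v_1|=\rho-\lambda X_0$, so \eqref{eq:lens} gives $|y|+|v-\lambda v_1|\le y_1$. In particular $|y|\le y_1$, and
\begin{align*}
|w-\lambda w_1|^2&\le(y_1-|y|)^2-(|y|-\lambda y_1)^2=(1-\lambda)\,y_1\big((1+\lambda)y_1-2|y|\big)\\
&\le(1-\lambda^2)\,y_1(y_1-|y|)\le(1-\lambda^2)(y_1^2-y^2).
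\end{align*}
By Cauchy--Schwarz,
\[
|w|^2\le\Big(\lambda|w_1|+\sqrt{1-\lambda^2}\,\sqrt{y_1^2-y^2}\Big)^2\le|w_1|^2+y_1^2-y^2 .
\]
Hence $|v|^2\le|v_1|^2\le g$.

Thus $G\ge-g$ on all of $F_m$, and $Q\ge Q(z_0)>0$ there. This contradicts \eqref{eq:balance} and completes the proof of Proposition~\ref{prop:key}. \qed

\subsection{A convexity lemma for Kantorovich potentials}

The method below is that of \citet{FGP20}. We apply it to the distance cost, with a Gaussian coupling as the reference measure. We use the theorem of \citet{Pre73} that marginals of log-concave functions are log-concave.

\begin{lemma}
\label{lem:convex}
If $0\prec\Sigma\prec\Sigma'$, then the pair $\N_d(\mu,\Sigma)$, $\N_d(\mu',\Sigma')$ has a convex Kantorovich potential.
\end{lemma}

\begin{proof}
Couple the two laws by $Z'=Z+\Delta$, where $\Delta\sim\N_d(\mu'-\mu,\Sigma'-\Sigma)$ is independent of $Z$. The joint law $\Gamma$ has a positive density on $\R^{2d}$. We can also write $Z=BZ'+\xi$, where $B=\Sigma(\Sigma')^{-1}$ and $\xi$ is a nondegenerate Gaussian independent of $Z'$. In the norm $\|z\|=|(\Sigma')^{-1/2}z|$, the matrix $B$ has operator norm $\theta<1$.

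Fix $\eps\in(0,1]$. For a convex Lipschitz function $\varphi$, define
\begin{align*}
\varphi^\sharp(z)&=\eps\log\E\exp\big\{\big(\varphi(z+\Delta)-|\Delta|\big)/\eps\big\},\\
T\varphi(z')&=-\eps\log\E\exp\big\{-\big(\varphi^\sharp(Bz'+\xi)+|z'-Bz'-\xi|\big)/\eps\big\}.
\end{align*}
H\"older's inequality shows that $\varphi^\sharp$ is convex, and Pr\'ekopa's theorem then shows that $T\varphi$ is convex. Measure Lipschitz constants in $\|\cdot\|$. If $\varphi$ is $\Lambda$-Lipschitz, then so is $\varphi^\sharp$, and $T\varphi$ is $(\theta\Lambda+C)$-Lipschitz, where $C=\sup_{\|z\|=1}|z-Bz|$.

Take $\Lambda=C/(1-\theta)$, which does not depend on $\eps$. The convex $\Lambda$-Lipschitz functions vanishing at $0$ form a convex set that is compact for locally uniform convergence. The map $\varphi\mapsto T\varphi-T\varphi(0)$ sends this set into itself, and it is continuous by dominated convergence. The Schauder--Tychonoff theorem gives $\varphi_\eps$ in this set with $T\varphi_\eps=\varphi_\eps+c_\eps$ for a constant $c_\eps$. Put
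\[
S_\eps(z,z')=\varphi_\eps(z')-\varphi_\eps^\sharp(z)-|z'-z|,\qquad \Pi_\eps=e^{S_\eps/\eps}\,\Gamma .
\]
Conditioning on $Z$ shows that the first marginal of $\Pi_\eps$ is the law of $Z$. Conditioning on $Z'$ shows that the second is $e^{-c_\eps/\eps}$ times the law of $Z'$. Hence $c_\eps=0$, and $\Pi_\eps$ is a coupling.

Some fixed ball in $\R^{2d}$ has mass between $1/2$ and $1$ under every coupling. On this ball, $S_\eps+\varphi_\eps^\sharp(0)$ is bounded uniformly in $\eps$. It follows that $\varphi_\eps^\sharp(0)$ is bounded. Along a sequence $\eps\to0$, the functions $\varphi_\eps$ and $\varphi_\eps^\sharp$ therefore converge locally uniformly to convex functions $\varphi_0$ and $\varphi_1$, and $\Pi_\eps$ converges weakly to a coupling $\Pi$.

Let $S(z,z')=\varphi_0(z')-\varphi_1(z)-|z'-z|$. If $S$ were positive at some point, a small ball around that point would have $\Pi_\eps$-mass tending to infinity. So $S\le0$. Near a point where $S<0$, the $\Pi_\eps$-mass tends to zero. So $S=0$ holds $\Pi$-almost surely. The function
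\[
U(z')=\inf_z\{\varphi_1(z)+|z'-z|\}
\]
is convex and $1$-Lipschitz, and $\varphi_0\le U\le\varphi_1$. Thus $U$ and $\Pi$ satisfy \eqref{eq:KR}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{lemma}
\label{lem:potential}
Let $Q$ be balanced with weight $W$, and suppose that $A\succ0$. Up to an additive constant, $u$ is the unique maximizer of $\int\varphi\,QW\dd z$ among $1$-Lipschitz functions $\varphi$.
\end{lemma}

\begin{proof}
Let $\tau(m,t)$ be the integral in \eqref{eq:balance} restricted to $I_m\cap[t,\infty)$. By Proposition~\ref{prop:key}, it is positive in the interior of $I_m$ and vanishes at both ends. Integrating by parts in \eqref{eq:area},
\[
\int\varphi\,QW\dd z=\int_M\int_{I_m}\partial_t\big[\varphi(m+t\nu(m))\big]\,\tau(m,t)\dd t\dd m\le\int_M\int_{I_m}\tau(m,t)\dd t\dd m .
\]
Equality holds for $\varphi=u$. If it holds for $\varphi$, then $\nabla\varphi\cdot\nabla u=1$ almost everywhere. Since $|\nabla\varphi|\le1=|\nabla u|$, this gives $\nabla\varphi=\nabla u$ almost everywhere.
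\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\phi$ and $\phi'$ be the densities of $Z$ and $Z'$. Suppose that the projected laws agree. Their continuous densities \eqref{eq:density} then agree at every point. Put
\[
Q=\log(\phi'/\phi),\qquad W=\int_0^1\phi^{1-t}(\phi')^{t}\dd t .
\]
Then $QW=\phi'-\phi$, so $Q\not\equiv0$ is balanced, with $A=\frac12\big(\Sigma^{-1}-(\Sigma')^{-1}\big)$. Proposition~\ref{prop:key} and the labeling give $\Sigma\prec\Sigma'$. By Lemma~\ref{lem:potential}, $u$ is a Kantorovich potential and is unique up to a constant. By Lemma~\ref{lem:convex}, $u$ is convex. Hence $\Omega=\{u<0\}$ is convex.

Conversely, let $u$ be a Kantorovich potential, and couple $Z$ and $Z'$ optimally. Almost surely, $u$ is differentiable at both points and \eqref{eq:KR} holds with $U=u$. If $Z\ne Z'$, then $u$ increases at unit rate along the segment between them, so
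\[
\nabla u(Z)=\nabla u(Z')=\frac{Z'-Z}{|Z'-Z|}.
\]
Formula \eqref{eq:pr} gives $\pr(Z)=\pr(Z')$ almost surely. This direction also applies to $C^{1,1}$ hypersurfaces.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exist}}
\label{app:exist}

Let $\phi$ and $\phi'$ be the two densities, and let $U$ be the convex potential from Lemma~\ref{lem:convex}. The set $E=\{\phi\ge\phi'\}$ is a solid ellipsoid. Choose an optimal coupling of the measures $(\phi-\phi')_+\dd z$ and $(\phi'-\phi)_+\dd z$. Their difference is that of the two Gaussians, so every potential satisfies \eqref{eq:KR} for this coupling. Its marginals are equivalent to Lebesgue measure on $E$ and on the complement of $E$. Almost every point is thus an endpoint of a nontrivial segment along which all potentials increase at unit rate. So all potentials have the same gradient almost everywhere, and this gradient has norm $1$. This proves uniqueness.

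\paragraph{The level sets.}
By continuity and compactness of $E$, every $z'\notin E$ admits $z\in E$ with $U(z')-U(z)=|z'-z|$. In particular, $U$ tends to infinity at infinity. Let $c_0=\max_EU$ and $K_0=\{U\le c_0\}$, a compact convex set. For $z'\notin K_0$, the segment just found crosses the level $c_0$, so
\[
U(z')=c_0+\dist(z',K_0).
\]
For $c>c_0$, the set $M_c$ is therefore the boundary of the $(c-c_0)$-neighborhood of $K_0$. It is convex and $C^{1,1}$, and $U-c$ is the distance to $M_c$ on the outside.

At a point $z$ with $|\nabla U(z)|=1$, convexity and the Lipschitz bound give $U(z+t\nabla U(z))=U(z)+t$ for all $t\ge0$. Such points are dense, so $c-U$ is the distance to $M_c$ on the inside. The converse direction of Theorem~\ref{thm:main} now shows that the two projected laws agree.

Suppose that $M_c$ is a round sphere. Dilate $Z$ about its center until the covariance has the same trace as $\Sigma'$. The projected law does not change, so Corollary~\ref{cor:ident} shows that the dilated vector has the law of $Z'$.

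\paragraph{Regularity in the plane.}
Let $d=2$, $M=M_c$ and $f=\phi'-\phi$. Here $I_m=[-r(m),\infty)$ with $r(m)\ge c-c_0$. The normal is Lipschitz, so the curvature $\kappa(m)$ exists almost everywhere and \eqref{eq:area} holds. For almost every $m$, the pair $(r,\kappa)=(r(m),\kappa(m))$ therefore satisfies
\begin{equation}
0<r\le r(m),\qquad 0\le\kappa\le1/r,\qquad \int_{-r}^\infty f(m+t\nu(m))\,(1+\kappa t)\dd t=0 .
\label{eq:planar}
\end{equation}
Call these points regular. For any $m\in M$, let $\mathcal S(m)$ be the nonempty compact set of limits of $(r(m_j),\kappa(m_j))$ along regular points $m_j\to m$. Every pair in $\mathcal S(m)$ satisfies \eqref{eq:planar}. So $f$ takes both signs on every fiber. By Lemma~\ref{lem:foot}, applied to $\log(\phi'/\phi)$, it changes sign once, from negative to positive.

If $(r_1,\kappa_1)$ and $(r_2,\kappa_2)$ belong to $\mathcal S(m)$, then
\begin{equation}
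r_1\le r_2\quad\Longrightarrow\quad\kappa_1\le\kappa_2 .
\label{eq:monotone}
\end{equation}
Otherwise $R(t)=\mathbf 1_{\{t>-r_1\}}(1+\kappa_1t)/(1+\kappa_2t)$ is nondecreasing on $(-r_2,\infty)$ and strictly increasing for $t>-r_1$. If $t_0$ is the point of sign change, then $(R(t)-R(t_0))f(m+t\nu(m))(1+\kappa_2t)$ has positive integral over $(-r_2,\infty)$. By \eqref{eq:planar} this integral is zero.

Let $r_-$ be the smallest first coordinate in $\mathcal S(m)$, and let $\kappa_+$ be the largest second coordinate. We claim that every pair in $\mathcal S(m)$ has second coordinate $\kappa_+$. If $r_-=r(m)$, this follows from \eqref{eq:monotone}.

Otherwise take $\rho\in(r_-,r(m))$. The closed inner tangent disc of radius $\rho$ at $m$ meets $M$ only at $m$. If $\kappa_+<1/\rho$, the curvature is at most $1/\rho$ almost everywhere on a short arc around $m$. Then the inner tangent discs of radius $\rho$ at nearby points also lie in $\overline\Omega$, which contradicts $r_-<\rho$. Hence $\kappa_+\ge1/r_-$. A pair $(r',\kappa_+)\in\mathcal S(m)$ has $r'\le1/\kappa_+\le r_-$, and the claim again follows from \eqref{eq:monotone}.

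The curvature thus has a limit along regular points at every point of $M$. It agrees almost everywhere with a continuous function, so $M$ is $C^2$. \qed

\subsection{Proofs of Theorem~\ref{thm:fisher} and Corollary~\ref{cor:mle}}
\label{app:fisher}

We may differentiate \eqref{eq:density} under the integral sign, and all derivatives in $\vartheta$ are jointly continuous in $(\vartheta,m)$. A vector $\dot\vartheta=(\dot\mu,\dot\Sigma)$ lies in the kernel of $\mathcal I(\vartheta)$ exactly when $\partial_{\dot\vartheta}p_\vartheta=0$ on $M$. This says that $Q=\partial_{\dot\vartheta}\log\phi_\vartheta$ is balanced with weight $\phi_\vartheta$. Here $A=\frac12\Sigma^{-1}\dot\Sigma\Sigma^{-1}$, and $Q\not\equiv0$ if $\dot\vartheta\ne0$.

\begin{proof}[Proof of Theorem~\ref{thm:fisher}]
\textit{Part 1.} Proposition~\ref{prop:key} shows that $\dot\Sigma$ is definite for every nonzero kernel vector. The linear functional $\tr\dot\Sigma$ is therefore injective on the kernel.

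\textit{Part 2.} Suppose that the kernel contains $\dot\vartheta\neq0$. We may take $\dot\Sigma\succ0$. For small $\eps>0$, Lemma~\ref{lem:convex} gives a convex potential $U_\eps$ for the Gaussians with parameters $\vartheta$ and $\vartheta+\eps\dot\vartheta$. Normalize it by $U_\eps(0)=0$. As $\eps\to0$,
\[
\eps^{-1}(\phi_{\vartheta+\eps\dot\vartheta}-\phi_\vartheta)\longrightarrow Q\phi_\vartheta\qquad\text{in }L^1\big((1+|z|)\dd z\big).
\]
A locally uniform subsequential limit of $U_\eps$ is thus a convex maximizer of $\int\varphi\,Q\phi_\vartheta\dd z$ among $1$-Lipschitz functions. By Lemma~\ref{lem:potential}, $u$ is convex, and so is $M$.

\textit{Part 3.} The integral \eqref{eq:density} converges uniformly for complex parameters near any real one. Hence the determinant of the Gram matrix
\[
\Big(\int_M\partial_ip_\vartheta\,\partial_jp_\vartheta\dd m\Big)_{i,j}
\]
is real-analytic on the connected parameter space. It vanishes exactly where $\mathcal I(\vartheta)$ is singular. Suppose that it vanishes identically. By Part~2, $M$ is convex, so all fibers are half-lines. We show that $M$ is a sphere.

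Fix a unit vector $e$, and take the parameters $(-je,I)$ for $j=1,2,\dots$. They give strictly convex polynomials $Q_j$ that are balanced with the weights $e^{-je\cdot z-|z|^2/2}$. Normalize their coefficients and pass to a subsequence, so that $Q_j\to Q\not\equiv0$ with $Q$ convex. Let $P_{j,m}$ be the probability measure on $F_m$ proportional to the weight times $J(m,t)\dd t$. Then $\int Q_j\dd P_{j,m}=0$.

If $e\cdot\nu(m)>0$, then $P_{j,m}$ converges, together with its moments, to the point mass at the foot. Hence $Q(o(m))=0$.

If $e\cdot\nu(m)<0$, then $P_{j,m}$ escapes to infinity. Suppose that $Q(z_1)>0$ for some $z_1\in F_m$. Each $Q_j$ is convex and nonpositive at the foot, so for large $j$ we have $Q_j\ge Q(z_1)/2$ on the part of $F_m$ beyond $z_1$. On the remaining segment, $Q_j$ is bounded uniformly in $j$. This contradicts $\int Q_j\dd P_{j,m}=0$. So $Q\le0$ on $F_m$.

Every unit vector is a normal of $M$. Thus the convex polynomial $Q$ is bounded above on some ray in each direction $\nu$ with $e\cdot\nu<0$. This forces $Q(z)=\alpha\,e\cdot z+c$ for some constants $\alpha$ and $c$. Since $Q$ has a zero and is not identically zero, $\alpha\ne0$. We conclude that, for every $e$,
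\[
e\cdot o(m)\ \text{ is constant on }\ \{m:e\cdot\nu(m)>0\}.
\]
If $\nu(m)\ne-\nu(m')$, a nonempty open set of vectors $e$ has positive inner product with both normals, so $o(m)=o(m')$. The foot is therefore locally constant, and so equal to a single point $o$. Then $|m-o|=-u(o)$ for all $m$, and $M$ is a round sphere.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mle}]
The function $\log p_\vartheta(m)$ and its derivatives in $\vartheta$ are continuous on the compact set $\Xi\times M$. The normalized log-likelihood therefore converges uniformly on $\Xi$, almost surely. Its limit has the unique maximizer $\vartheta_0$ by Corollary~\ref{cor:ident}, which gives strong consistency. The expected Hessian at $\vartheta_0$ is $-\mathcal I(\vartheta_0)$, which is invertible by Theorem~\ref{thm:fisher}, and the third derivatives are bounded. The Taylor expansion of the score equation \citep[Theorem~5.41]{vdV98} gives the normal limit.
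\end{proof}

\end{document}
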